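# Near-Optimal Distributed Edge Offloading under Arbitrary Mobility via Planar Geometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—In mobile split learning, a user may offload to any edge server within a fixed distance, and users that choose the same server collide. Kim et al. showed that mobility can force linear regret on distributed algorithms. We ask how long users must stay in place for this regret to be small per user, and whether it matters that coverage regions are disks. If ranges are arbitrary subsets of the $S$ servers, users may need $\Omega(\sqrt S)$ rounds between moves. We prove that in the plane, with a bounded number of server classes, $\mathrm{poly}(\log S/\varepsilon)$ rounds suffice to come within $\varepsilon$ per user of the centralized optimum. Mobility may be unknown and arbitrarily correlated, and users observe only their own collisions. Some growth with $S$ is unavoidable: a single straight road requires $\Omega(\log S/\log\log S)$ rounds. Our main tool is a probing distribution that depends only on a user's location and the server map. It also gives server lists of polylogarithmic length that preserve a $1-\varepsilon$ fraction of the maximum matching for any placement of users.**

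## I. Introduction

Split learning lets a mobile device train a large model by placing most of its layers on a nearby edge server. Kim, Zuo, Zhang and Joe-Wong [1] model the choice of server as a multi-player bandit problem, Edge-MSL. A server is usable when it lies within distance $d_{\max}$ of the user, and it serves one user per round. They show that a central controller has sublinear regret, while users acting alone can incur linear regret even after the rewards are learned.

None of these theorems uses the fact that availability is determined by distance. We therefore ask: **does the geometry of coverage make distributed offloading easier?**

### A. Challenges: Finding the Right Server

A user can test only one server per round, and the useful one may be hidden among many. Place $k^2$ users along a road so that each reaches $k$ common servers and one server of its own. All of them can be served, but a user that probes uniformly needs about $k$ rounds to find its own server. If it moves sooner, the search is wasted.

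In this example the server map reveals which server to try. In general, a server that is private in one placement of users is contested in another. Near-optimality also requires users to give up servers that others need more. We thus need one probing rule that finds the remaining useful servers *whichever set the other users have taken*.

### B. Probe-and-Reserve: Offloading with a Server Map

Our **contributions** are the following.

- We construct such a probing rule for every planar server layout (Theorem 1). As a consequence, lists of $O(\varepsilon^{-3}\log^9 S)$ servers, drawn by each user from its location alone, preserve a $1-\varepsilon$ fraction of the maximum matching (Corollary 1).
- We show that near-optimality requires $\Omega(\log S/\log\log S)$ rounds between moves in the plane, and $\Omega(\sqrt S)$ rounds without geometry (Theorem 2).
- We give a reservation algorithm that communicates only through collisions. At mobility rate $p$ and with $G$ server classes, its regret per user per round is $O\big((Gp\log^8 S\,\log(2/p))^{1/6}\big)$ (Theorem 3).

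After reviewing earlier work in Section II, we define the model in Section III. Section IV builds the probing rule, Section V contains the lower bounds and the algorithm, and Section VI lists what remains open.

## II. Related Work

Algorithms for **heterogeneous multi-player bandits** [2], [3] learn a fixed optimal matching. Edge-MSL:D [1] handles movement with temporary reservations mediated by servers, but is not shown to approach the centralized optimum.

In **matching with local information**, Awerbuch et al. [4] prove polynomial lower bounds for oblivious client-server assignment. They obtain positive results when clients remain active for logarithmically many steps and have information about their neighbors. Dobzinski, Nisan and Oren [5] show that simultaneous messages of subpolynomial length lose a polynomial factor on general bipartite graphs. Their fast interactive auction lets every bidder see all prices.

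The closest work on **local sparsification** is by Ahmadian, Cohen and Roghani [6], who preserve a $1-\sqrt{3/k}$ fraction of the expected maximum matching with lists of length $k$. One of their motivating examples is matching within a fixed radius. Their theorem covers general graphs, but requires independent requests with known distributions. Corollary 1 removes both requirements for fixed-radius matching in the plane. We know of no earlier $1-\varepsilon$ guarantee with subpolynomial lists for arbitrary placements.

We borrow several **geometric and auction techniques**. Lemma 1 is a form of the ABA-free property of pseudo-halfplanes [7]. Lemma 3 uses Clarkson–Shor sampling [8], Lemma 4 is a combinatorial shallow cutting [9], and Lemma 5 is inspired by Chan's pruning of objects that lie in many conflict lists [10]. Our algorithm is an ascending auction [11], with contention resolved by geometrically spaced transmission probabilities as in [12].

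## III. System Model and Problem Formulation

**Physical Model.** There are $S\ge2$ servers at fixed points of the plane and $U\le S$ users. We scale distances so that $d_{\max}=1$. The *range* $R(\ell)$ of a location $\ell$ is the set of servers within distance 1 of it. Throughout, $\Lambda=\lceil\log_2S\rceil+1$.

**User Mobility.** Trajectories are arbitrary, but independent of the algorithm's random choices. A *move* is a change in one user's location between consecutive rounds. Let $\Upsilon$ be the expected number of moves in $T$ rounds. Mobility has *rate $p$* if $\Upsilon\le pUT$. This includes the Markov chains of [1] with movement probability at most $p$, as well as users who travel in groups.

**Service Offloading and Reward.** In each round, a user requests one server in its range or stays silent. The servers are divided into known classes $V_1,\dots,V_G$, such as hardware types. A user $u$ served by a class-$g$ server earns mean reward $w_{u,g}\in[0,1]$, which may also depend on its location. As in Theorem 3 of [1], we treat the means as already learned. Each user knows only its own. Remark 1 extends the results to arbitrary server reliabilities.

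**Collisions.** A sole requester is served. If several users request a server, either none of them is served or one is, and our results cover both rules. A requester learns whether it collided and whether it was served. A silent user learns nothing. Users know their own locations and the server map, and they share a clock and a random seed.

**Regret.** Let $\mathrm{OPT}_t$ be the maximum weight of a matching of users to in-range servers in round $t$. Then

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}_t-\text{total reward in round }t\big).\tag{1}$$

## IV. Location-Based Probing

Suppose a set $A$ of servers is taken. We want probing distributions such that the locations which rarely probe outside $A$ can together reach only $\varepsilon|A|$ further servers. We first reduce disks to an ordered structure, then find sets that are dense in a known cell, and finally reduce to that dense case. Distributions may have total mass below one, with the missing mass meaning silence.

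### A. Ordered Systems

An *ordered system* consists of servers with a linear order $<$ and finitely many ranges with a linear order $\prec$, such that

$$R\prec R',\quad s\in R\setminus R',\quad s'\in R'\setminus R\quad\Longrightarrow\quad s<s'.\tag{2}$$

Restricting all ranges to a subset of the servers preserves (2).

Tile the plane with half-open squares of side $1/2$. A user reaches servers only in the $5\times5$ block centered on its square.

**Lemma 1.** *For any two squares $\Gamma,\Gamma'$, the sets $R(\ell)\cap\Gamma'$ with $\ell\in\Gamma$ form an ordered system.*

*Proof:* If $\Gamma=\Gamma'$, there is only one such set. Otherwise choose coordinates with $\Gamma\subseteq\{y\le0\}$ and $\Gamma'\subseteq\{y\ge0\}$. Pick one location for each distinct set, and order both servers and locations by $x$-coordinate, breaking ties arbitrarily.

For $\ell=(\alpha,\beta)$, let $f_\ell(x)=\beta+\sqrt{1-(x-\alpha)^2}$ when $|x-\alpha|\le1$, and $f_\ell(x)=-\infty$ otherwise. A server $(x,y)\in\Gamma'$ is in range exactly when $y\le f_\ell(x)$.

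Let $\ell'=(\alpha',\beta')$ with $\alpha\le\alpha'$. Let $s\in R(\ell)\setminus R(\ell')$ and $s'\in R(\ell')\setminus R(\ell)$ have abscissas $x$ and $x'$. Then $f_\ell(x)>f_{\ell'}(x)$ and $f_\ell(x')<f_{\ell'}(x')$. If $x'\le x$, both abscissas lie in $[\alpha'-1,\alpha+1]$. On this interval $f_\ell-f_{\ell'}$ is nonincreasing, by concavity of the semicircle, which is a contradiction. Hence $x<x'$. ∎

Call a set $c_1<\dots<c_r$ of servers *convex* if, for each $1<i<r$, some range $P_i$ contains $c_i$ but neither $c_{i-1}$ nor $c_{i+1}$. Dynamic programming over consecutive pairs finds a largest convex subset in polynomial time.

**Lemma 2.** *Every range meets a convex set in consecutive elements.*

*Proof:* Suppose $R$ contains $c_i$ and $c_j$, with $j\ge i+2$, and no element of the convex set between them. Applying (2) to each pair $c_l,c_{l+1}$ with $i\le l<j$ gives $R\prec P_{i+1}\prec\dots\prec P_{j-1}\prec R$, which is impossible. ∎

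### B. Finding a Dense Set

The next lemma finds a set $B$ that is dense in $Q$, even if $B$ makes up a tiny part of each relevant range.

**Lemma 3.** *Let $Q$ be a nonempty set of servers in an ordered system, let $\eta\in(0,1]$, and put $\delta_0=2^{-18}\eta^2/\Lambda^5$. There are distributions $\sigma^Q_R$ on $R\cap Q$ with the following property. If $B\subseteq Q$ has $|B|\ge\eta|Q|$, and each $s\in B$ is given a range $R_s\ni s$, then $\sigma^Q_{R_s}(B)\ge\delta_0$ for some $s\in B$.*

*Proof:* Put $J=\lceil22\Lambda/\eta\rceil\le23\Lambda/\eta$. Sample from $\sigma^Q_R$ as follows.

1. Choose $i\in\{0,\dots,\Lambda-1\}$ uniformly. Form $P$ by keeping each server of $Q$ independently with probability $2^{-i}$.
2. For $j=1,\dots,J$, let $C_j$ be a largest convex subset of $P\setminus(C_1\cup\dots\cup C_{j-1})$, with a fixed rule for ties.
3. Choose $j$ uniformly and return a uniform element of $R\cap C_j$, if there is one.

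*Choosing a scale.* We construct sets $B_i\subseteq B$ with $|R_s\cap B_i|\le2^i$ for all $s\in B_i$, starting from $B_{\Lambda-1}=B$. Call $v\in B_i$ *popular* if $v\in R_s$ for at least $2^i/(8\Lambda)$ indices $s\in B_i$. Stop if at least $|B|/(4\Lambda)$ servers are popular.

Otherwise delete the popular servers. At most $2^i|B|/(8\Lambda)$ incidences remain, so at most $|B|/(4\Lambda)$ indices $s$ have more than $2^{i-1}$ remaining servers in $R_s$. Delete these $s$ as well to obtain $B_{i-1}$.

Each step deletes at most $|B|/(2\Lambda)$ servers. If we reach $i=0$, at least half of $B$ remains. All of it is popular because $s\in R_s$, so the process stops. Fix the stopping index $i$, and let $D$ be its set of popular servers.

*Isolating servers.* For each $v\in D$, choose a uniform $s\in B_i$ with $v\in R_s$, independently of $P$, and set $R^v=R_s$. Let

$$I=\{v\in D: R^v\cap B_i\cap P=\{v\}\}.$$

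Each $v\in D$ belongs to $I$ with probability at least $2^{-i}(1-2^{-i})^{2^i-1}\ge2^{-i}/e$. Write $\theta=|B|/|Q|$, $\gamma=\theta/(11\Lambda)$ and $n_0=\mathbb E|P|=2^{-i}|Q|$. Then $\mathbb E|I|\ge\gamma n_0$.

Since $R^v\cap I=\{v\}$ for $v\in I$, every subset of $I$ is convex. The part of $I$ outside $C_1\cup\dots\cup C_J$ is therefore no larger than any $C_j$, and so has size at most $|P|/J$. The covered part $I'$ satisfies $\mathbb E|I'|\ge\gamma n_0/2$.

*Counting hits.* Let $C(v)$ be the set $C_j$ that contains $v\in I'$. By Lemma 2, $R^v\cap C(v)$ is an interval of $C(v)$ whose only element of $I$ is $v$. Each server lies in at most two such intervals, so their sizes sum to at most $2|P|$. By Cauchy–Schwarz,

$$\mathbb E\sum_{v\in I'}\frac1{|R^v\cap C(v)|}\ \ge\ \frac{(\mathbb E|I'|)^2}{2n_0}\ \ge\ \frac{\gamma^2n_0}{8}.\tag{3}$$

Each eligible $s$ is chosen for $v$ with probability at most $8\Lambda/2^i$. The sampling procedure chooses each pair $(i,j)$ with probability $1/(J\Lambda)$. Hence the left side of (3) is at most

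$$\frac{8\Lambda}{2^i}\cdot J\Lambda\sum_{s\in B}\sigma^Q_{R_s}(B).$$

The average of $\sigma^Q_{R_s}(B)$ over $s\in B$ is thus at least

$$\frac{\gamma^2}{64J\Lambda^2\theta}\ge\frac{\eta^2}{121\cdot64\cdot23\,\Lambda^5}\ge\delta_0.\qquad∎$$

### C. Reducing to the Dense Case

**Lemma 4.** *Consider an ordered system on $W$ and an integer $k\ge1$. The ranges of size at most $k$ can be divided into groups whose unions, called cells, have size at most $6k$ each and total size at most $7|W|$.*

*Proof:* Scan these ranges in order, closing a group when the next range would take its union above $6k$. Every cell but the last has more than $5k$ servers.

Cut the list anywhere, and suppose $r$ servers occur on both sides. For each such $s$, choose ranges $R_s^-$ before the cut and $R_s^+$ after it, both containing $s$. For $s<s'$, property (2) forces $s\in R_{s'}^-$ or $s'\in R_s^+$. Therefore $\binom r2\le2r(k-1)$, and $r<4k$.

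Each cell but the last thus contains more than $k$ servers absent from all earlier cells. These cells have total size at most $6|W|$, and the last has size at most $|W|$. ∎

For any subset $W$ of an ordered system, apply Lemma 4 to the restricted ranges with $k=1,2,4,\dots,2^{\Lambda-1}$. Let $d_W(v)$ count the resulting cells that contain $v$. When $R\cap W\neq\emptyset$, let $Q_W(R)$ be the cell of $R$ at the smallest scale $k\ge|R\cap W|$. Then

$$\sum_{v\in W}d_W(v)\le7\Lambda|W|,\qquad R\cap W\subseteq Q_W(R),\qquad|Q_W(R)|\le12|R\cap W|.\tag{4}$$

An individual server may still lie in many cells. A random partition into layers removes this problem.

**Lemma 5.** *The servers of an ordered system have partitions $\Pi_z$, for $z\in[0,1]$, each into $\Lambda$ possibly empty layers, such that every server $v$ satisfies*

$$\int_0^1d_{W(z,v)}(v)\,dz\le42\Lambda,$$

*where $W(z,v)$ is the layer of $\Pi_z$ containing $v$.*

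*Proof:* Give each server a counter $c_v(0)=0$. At time $z$, place $v$ in layer $\lfloor c_v(z)/42\rfloor$, and let its counter grow at rate $d_{W(z,v)}(v)$. Rates are constant between layer changes. By (4) the counters sum to at most $7\Lambda S$, so there are finitely many changes.

Let $n_j(z)$ count the servers in layers $j$ and above. A server above layer $j$ gained 42 while in layer $j$. Hence (4) gives

$$42\,n_{j+1}(z)\le7\Lambda\int_0^zn_j(z')\,dz'.$$

By induction, $n_j(z)\le S(\Lambda z/6)^j/j!$. In particular, $n_\Lambda(1)\le S(e/6)^\Lambda<1$. Only layers $0,\dots,\Lambda-1$ are used, and every counter ends below $42\Lambda$. ∎

**Theorem 1 (Probing Rule).** *There is an absolute constant $c\in(0,1/2]$ with the following property. Let $V$ be any subset of the servers, let $\varepsilon\in(0,1)$, and put $\delta=c\varepsilon^2/\Lambda^8$. There are distributions $\rho_\ell$ on $R(\ell)\cap V$, one for each location $\ell$, such that every $A\subseteq V$ satisfies*

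$$\Big|\bigcup_{\ell:\ \rho_\ell(V\setminus A)\le\delta}R(\ell)\cap(V\setminus A)\Big|\le\varepsilon|A|.\tag{5}$$

*Proof:* Put $\eta=\varepsilon/(50400\Lambda)$, and take $\delta_0$ from Lemma 3.

First suppose that the ranges form an ordered system on $V$. To sample from $\rho_R$, choose a uniform $z\in[0,1]$ and a uniform layer $W$ of $\Pi_z$. Stay silent if $R\cap W$ is empty. Otherwise, with probability $1/2$ each, sample uniformly from $R\cap W$ or sample from $\sigma_R^{Q_W(R)}$.

Let $Z=V\setminus A$. Let $B$ consist of the servers $s\in Z$ that lie in some range $R_s$ with $\rho_{R_s}(Z)\le\delta_0/(8\Lambda)$, and fix one such range for each. Let $B(z)$ contain those $s\in B$ for which this probability, conditioned on $z$, is at most $\delta_0/(4\Lambda)$. Markov's inequality gives $\int_0^1|B(z)|\,dz\ge|B|/2$.

Fix $z$, and assign each $s\in B(z)$ to the cell $Q=Q_W(R_s)$, where $W=W(z,s)$. This cell contains $s$. Both the uniform distribution on $R_s\cap W$ and $\sigma^Q_{R_s}$ give $Z$ mass at most $\delta_0/2$. The first fact and (4) imply

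$$|Q\cap A|\ge|R_s\cap W|/2\ge|Q|/24.$$

The second fact and Lemma 3 imply that fewer than $\eta|Q|$ servers are assigned to $Q$. Summing over the cells that receive an assignment,

$$|B(z)|\le24\eta\sum_{v\in A}d_{W(z,v)}(v).$$

Integrating and applying Lemma 5 gives $|B|\le2016\,\eta\Lambda|A|$.

In the plane, a user in square $\Gamma$ picks one of the 25 nearby squares $\Gamma'$ uniformly. It then uses the distribution above for the ordered system of Lemma 1, restricted to $V$. Set $\delta=\delta_0/(200\Lambda)$, which has the claimed form.

If $\rho_\ell(Z)\le\delta$, each of the 25 components gives $Z$ mass at most $\delta_0/(8\Lambda)$. The pair $(\Gamma,\Gamma')$ therefore contributes at most $2016\,\eta\Lambda|A\cap\Gamma'|$ servers to (5). Each $\Gamma'$ occurs in 25 pairs, so the total is at most $\varepsilon|A|$. ∎

Theorem 1 already reduces what a central controller needs to collect from users.

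**Corollary 1 (Short Lists).** *Fix any placement of users, with maximum matching size $\nu$, and take $V$ to be all servers. Let each user independently draw $k=\lceil2\Lambda/(\varepsilon\delta)\rceil=O(\varepsilon^{-3}\log^9S)$ samples from its $\rho_\ell$. With probability at least $1-1/S$, the sampled pairs contain a matching of size at least $(1-2\varepsilon)\nu$.*

*Proof:* Assume $\nu\ge1$ and fix a maximum matching $M$. If the conclusion fails, Hall's theorem gives a set $X$ of users of $M$ whose samples all lie in a set $A$ with $|A|<|X|-2\varepsilon\nu$. More than $2\varepsilon\nu$ users in $X$ have their $M$-partner outside $A$. These partners are distinct, so by (5) at most $\varepsilon\nu$ of those users have $\rho_\ell(V\setminus A)\le\delta$.

Thus more than $\varepsilon\nu$ users with $\rho_\ell(V\setminus A)>\delta$ missed $V\setminus A$ in every draw. There are at most $2^\nu(S+1)^\nu\le(4S)^\nu$ choices for these users and $A$. For each choice, this event has probability at most $e^{-k\delta\varepsilon\nu}\le(4S^2)^{-\nu}$. A union bound finishes the proof. ∎

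## V. Distributed Offloading

### A. Performance Limits

**Theorem 2 (Time Needed Between Moves).** *For all integers $h\ge2$ and $r\ge1$, the following instances exist. Both have unit rewards, mobility rate $1/r$, and $\mathrm{OPT}_t=U$ in every round.*

*(a) A planar instance with all users on a line segment and $S\le(h+1)^{3h}$, on which every distributed algorithm has $\mathcal R(T)\ge(1-3r/h)UT$.*

*(b) An instance whose ranges are arbitrary subsets of $S=h^2+h$ servers, on which every distributed algorithm has $\mathcal R(T)\ge(1-2r/h)UT$.*

*Proof:* In both cases we draw an independent placement every $r$ rounds. Consider one such block, and condition on all random seeds and earlier placements. Each user then has a *default sequence* of at most $r$ requests, determined by its location, which it follows until it is first served.

(a) Put $d=h+1$. Divide $[0,1]\times\{0\}$ into $d^{h-1}$ equal intervals of level 1. For $j<h$, divide each level-$j$ interval into $d^2$ equal intervals of level $j+1$. For a level-$j$ interval with center $(x,0)$ and half-length $\xi$, place $d^{h-j}$ servers at $(x,\sqrt{1-\xi^2})$. On the segment, these servers cover exactly that interval. There are $\sum_{j=1}^hd^{2h+j-3}\le d^{3h}$ servers in all. The locations are the midpoints of the level-$h$ intervals.

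To draw a placement, choose $i\in\{1,\dots,h\}$ uniformly, and then choose $d^{h-i}$ level-1 intervals uniformly. In each level-$i$ interval inside them, put $d^{h-i}$ users at one uniformly chosen location. Label the users at random. There are always $U=d^{2h-2}$ users, and the level-$i$ servers can serve all of them.

A given user's location is uniform for every $i$, so it is independent of $i$. Its default sequence therefore includes a level-$i$ server with probability at most $r/h$.

Exactly $Ud^{-|i-j|}$ level-$j$ servers are in range of any user at all. Summed over $j\ne i$, this is at most $2U/h$, and those servers can serve at most $2rU/h$ users during the block. Classifying users by the server that first serves them, at most $3rU/h$ users in expectation are ever served in the block. This bounds the expected reward in each of its rounds.

(b) We adapt the hidden-item construction of [5]. Choose $h$ common servers at random, and assign the other $h^2$ at random as private servers of $U=h^2$ users. Each user reaches the common servers and its private one, and its location reveals only this set.

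A default sequence contains the private server with probability at most $r/(h+1)$. The common servers serve at most $rh$ users in the block. At most $2rU/h$ users are thus ever served, in expectation. ∎

In instance (a), lists of length $k$ chosen from a user's own location support an expected matching of size at most $(k+2)U/h$. The lists in Corollary 1 therefore cannot be shortened to $o(\log S/\log\log S)$.

### B. Probe-and-Reserve

**Algorithm Intuition.** As in Edge-MSL:D, a user reserves a server until a stronger claim arrives. Here the claim is a bid: the user's reward minus an *aspiration*, which is the surplus it still hopes to obtain. After a long unsuccessful search, the user lowers its aspiration and so raises its bids. Theorem 1 ensures that few useful servers are overlooked when this happens.

**Description.** Fix an integer $K\ge2$. Apply Theorem 1 to each class $V_g$ with $\varepsilon=1/K$, and write $\rho^g_u$ for the resulting distribution at user $u$'s location. Set

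$$\bar w_{u,g}=\lfloor Kw_{u,g}\rfloor,\qquad N=\Big\lceil\frac{16}\delta\ln\frac{3GK^2}\delta\Big\rceil,\qquad\tau=18NGK^3.$$

Time is divided into *epochs* of $\tau$ rounds, and epochs into *sessions* of three rounds. Sessions cycle through the $GK$ types $(g,b)$, where $g$ is a class and $b\in\{1,\dots,K\}$ is a bid.

---

**Algorithm 1: Probe-and-Reserve (one epoch)**

**Initialization:** Every user is a *seeker* with aspiration $a_u=K$. A user that moves *drops out* and stays silent until the next epoch.

**For each session, of type $(g,b)$:**

1. **Selection.** The shared seed determines a fresh number $\beta$. With probability $1/2$ it equals $1/2$, and otherwise it is uniform on $\{2^{-1},\dots,2^{-\Lambda}\}$. The *bidders* are the seekers with $\bar w_{u,g}-a_u=b$. Each bidder independently, with probability $\beta$, draws a server from $\rho^g_u$ to challenge.
2. **Round 1.** Challengers and current holders request their servers.
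3. **Round 2.** They repeat their requests, except that a holder stays silent if it collided in Round 1 and its price is below $b$. A challenger that does not collide is a *winner*.
4. **Round 3.** Winners and holders request their servers. A holder that collides becomes a seeker and keeps its aspiration. Winners become holders at price $b$.
5. **Timeout.** A seeker that has spent $NGK$ consecutive sessions at one aspiration without winning lowers $a_u$ by one. On reaching $a_u=0$, it retires for the epoch.

---

**Theorem 3 (Regret Upper Bound).** *For every planar server layout and every mobility pattern, Algorithm 1 satisfies*

$$\mathcal R(T)\le\frac{5U(T+\tau)}K+4\tau\Upsilon,\qquad\tau=O\big(GK^5\Lambda^8\log(GK\Lambda)\big).\tag{6}$$

*At mobility rate $p\in(0,1]$, a suitable $K$ gives*

$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{UT}=O\Big(\big(G\,p\,\log^8S\,\log(2/p)\big)^{1/6}\Big).\tag{7}$$

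*Proof:* Condition on the trajectories, and consider an epoch in which $m$ users drop out.

*Invariants.* Between sessions, each server $s$ has at most one holder. Let $q_s$ be the holder's price, or zero if there is none. A holder $u$ of $s\in V_g$ satisfies $a_u+q_s=\bar w_{u,g}$.

When a user drops out, call the server it holds or challenges in that session *spoiled* for the rest of the epoch. At most $m$ servers are spoiled, and the price of an unspoiled server never falls. Hence the set

$$Z_{g,b}=\{s\in V_g:\ s\text{ is unspoiled and }q_s<b\}$$

shrinks over time and grows with $b$. Each user holds or has spoiled at most one server, so for every $b$,

$$\sum_g|V_g\setminus Z_{g,b}|\le U.\tag{8}$$

*Search time.* A *run* is a maximal stretch that a user spends as a seeker at one aspiration. Consider the sum of all holders' prices plus $K$ times the number of dropouts. This quantity never decreases, is at most $KU$, and rises with every completed win. There are thus at most $KU$ such wins.

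There are also at most $KU$ timeouts, and at most $U$ runs end through a dropout or the end of the epoch. So there are at most $3KU$ runs, each lasting at most $3NGK$ rounds. Altogether, users spend at most $9NGK^2U$ rounds as seekers.

*Timeouts are rarely premature.* Call a run of user $u$ *unlucky* if it times out while $\rho_u^g(Z_{g,b})>\delta$ for some class $g$ on which its bid $b=\bar w_{u,g}-a_u$ is positive.

Fix a run and such a class, and condition on the history at the start of the run. Let $\Phi=\rho^g_u(Z_{g,b})$, reset to zero if the run ends other than by timeout. Then $\Phi$ never increases. Consider a session of type $(g,b)$ that starts with $\Phi>\delta$, and let $\lambda(s)$ be the sum of $\rho^g_{u'}(s)$ over its bidders $u'$. One of two cases applies.

- Servers of $Z_{g,b}$ with $\lambda(s)\le1$ carry at least half of $\Phi$. When $\beta=1/2$, user $u$ challenges one of them with probability at least $\Phi/4$. It is then the only challenger with probability at least $1/2$, in which case it wins or drops out. So $\Phi$ becomes zero with probability at least $\delta/16$.
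- Servers of $Z_{g,b}$ with $\lambda(s)>1$ carry at least half of $\Phi$. For each of them, since $\lambda(s)\le U\le2^{\Lambda-1}$, we have $\beta\lambda(s)\in(1/4,1/2]$ with probability at least $1/(2\Lambda)$. It then has exactly one challenger with probability at least $\beta\lambda(s)(1-\beta\lambda(s))\ge3/16$. In that event it is won or spoiled, and leaves $Z_{g,b}$. The expected relative decrease of $\Phi$ is at least $3/(64\Lambda)\ge\delta/16$.

In both cases the expectation of $\Phi\,\mathbf 1[\Phi>\delta]$ contracts by a factor $1-\delta/16$. A run that times out contains $N$ sessions of this type. It therefore times out with $\Phi>\delta$ with probability at most $e^{-N\delta/16}/\delta\le1/(3GK^2)$. Summing over classes and over runs in order of their start, the number $X$ of unlucky runs satisfies

$$\mathbb EX\le U/K.\tag{9}$$

*Reservations are nearly optimal.* Fix the start of a session. Let $F$ be the number of seekers and $H$ the total mean reward of the held pairs. Take an optimal matching for the epoch's first round, with value $\mathrm{OPT}_0$. Delete the pairs whose user drops out during the epoch, whose server is spoiled, or whose user has an unlucky run. This deletes at most $2m+X$ pairs.

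Each remaining pair $(u,s)$, with $s\in V_g$, satisfies

$$\bar w_{u,g}\le a_u+q_s+1+\big|\{b:\ q_s<b\le b_u\}\big|,\qquad b_u=\bar w_{u,g}-a_u-1.\tag{10}$$

Suppose $b$ is counted in (10). Then $s\in Z_{g,b}$ and $b_u\ge1$, so $a_u<K$. User $u$ has therefore timed out at aspiration $a_u+1$, where its bid on class $g$ was $b_u$. That run was not unlucky, so by monotonicity

$$\rho^g_u(Z_{g,b})\le\rho^g_u(Z_{g,b_u})\le\delta.$$

Apply Theorem 1 with $A=V_g\setminus Z_{g,b}$. The theorem holds for all $A$ simultaneously, so the dependence of $A$ on earlier probes is harmless. It shows that at most $|A|/K$ pairs count a given $(g,b)$. By (8), the last term of (10) sums to at most $U$ over all pairs.

Among users that have not dropped out, holders satisfy $a_u+q_s=\bar w_{u,g}$, retired users have $a_u=0$, and seekers have $a_u\le K$. Their aspirations and all prices therefore sum to at most $KH+KF$. Summing (10), dividing by $K$, and allowing $U/K$ for rounding gives

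$$\mathrm{OPT}_0\le H+F+3U/K+2m+X.$$

*Summing the regret.* Throughout the epoch, $\mathrm{OPT}_t\le\mathrm{OPT}_0+m$. A holder that is not challenged and does not move is served in all three rounds of the session. The mean reward in each of these rounds is thus at least $H-F-m$, and the regret is at most

$$2F+3U/K+4m+X.$$

By the search-time bound and (9), the expected regret of the epoch is at most

$$18NGK^2U+4U\tau/K+4m\tau=5U\tau/K+4m\tau.$$

Summing over epochs proves (6).

For (7), take $K=\lfloor(Gp\Lambda^8\ln(2/p))^{-1/6}\rfloor$. If this is below 2, the claim is trivial. Otherwise $G,K,\Lambda\le2/p$, so $p\tau=O(1/K)$, and (6) gives a limit of $O(1/K)$. ∎

**Remark 1 (Data Quality and Server Reliability).** Suppose the in-range reward is $Y_u\mu_s$, with arbitrary data qualities $Y_u\in[0,1]$ and known server reliabilities $\mu_s\in[0,1]$. Rounding each $\mu_s$ down to a multiple of $1/K$ gives $G\le K+1$ classes and costs at most $U/K$ per round. Optimizing (6) then bounds the long-run regret per user per round by $O\big((p\log^8S\,\log(2/p))^{1/7}\big)$.

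## VI. Conclusion

Planar coverage reduces the time that distributed users need between moves from polynomial to polylogarithmic in the number of servers, with no model of how they move. For fixed accuracy and a fixed number of server classes, this time lies between $\Omega(\log S/\log\log S)$ and $O(\log^8S\,\log\log S)$.

The results are asymptotic: the constants are large, and we do not claim that the exponents are optimal. Two extensions remain open. Our proof uses a common coverage radius, as in [1], and does not cover unequal radii. Fully general means $\mu_{u,s}$ require $G=S$ classes, for which our bound is polynomial in $S$.
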